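# When Is Self-Composition Optimal? The Cost of Confidence-Based Two-Safety in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the second copy in a self-composed neural network is needed. A safety property of a network with $N$ ReLUs can be decided with $2^N$ linear programs. Self-composition spends $4^N$ on a 2-safety property such as confidence-based global robustness or fairness. Under the Strong Exponential Time Hypothesis, we prove that for every tolerance $0<\epsilon<1$ the base 4 is optimal once the network has three classes or two hidden layers. For binary classifiers with one hidden layer, the optimal base is 2. For fairness with tolerance zero, the optimal base is 3 for one hidden layer and at least three classes. It stays below 4 at every fixed depth and tends to 4 as the depth grows.

## 1 Introduction

Global robustness and global fairness compare two executions of a neural network. Athavale et al. [1] unified them as *confidence-based 2-safety*: if an input is classified with high confidence, then every related input must receive the same class.

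*Self-composition.* The verifier of [1] applies self-composition [2]. It places two copies of the network side by side and passes the product to Marabou [3]. This doubles the number of ReLUs and so squares the worst-case number of case splits. The product is far from arbitrary, however, since both copies have the same weights and nearly the same input. Several methods exploit this in practice, including differential verification [4], dependencies between twin neurons [5], differential zonotopes [6] and relational branch and bound [7]. We ask whether any complete method can avoid the squaring.

*Complexity of verification.* Verifying ReLU networks is coNP-complete [8, 9], and so is Top-1 equivalence [10]. Wurm [11] relates non-interference to equivalence by linear-time reductions, again by duplicating the network. Hardness persists for one hidden layer [12], also when the input dimension is the parameter [13]. These results do not distinguish $2^N$ from $4^N$. We know of no earlier result that shows 2-safety to be harder than safety in terms of $N$.

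*Our contributions.* We study the least base $c$ for which confidence-based 2-safety can be verified in time $c^N$, up to polynomial factors. Table 1 gives the results. For every depth and number of classes, it decides whether the base 4 of self-composition is optimal.

| | One hidden layer, 2 classes | One hidden layer, $\ge3$ classes | $d\ge2$ hidden layers | Any depth |
|---|---|---|---|---|
| Robustness or fairness, $0<\epsilon<1$ | 2 | 4 | 4 | 4 |
| Fairness, $\epsilon=0$ | 2 | 3 | in $[4^{1-2/d},4)$ | 4 |

**Table 1.** The optimal base. Upper bounds are unconditional. Lower bounds assume the Strong Exponential Time Hypothesis (SETH).

The main step encodes a formula with $V$ variables in only $V/2+o(V)$ neurons. Each neuron must then choose one variable in the first execution and an unrelated one in the second. Moreover, we cannot afford one neuron per clause, although clauses may involve both executions. We let the bounds on the inputs do this work: a constant number of neurons checks logarithmically many clauses across the two copies.

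Several ingredients are known. Halving the variables is due to Williams [16], who also packed bits into integers to reduce orthogonality to Euclidean distances [17]. We use convexification by squares [18], the incremental model of piecewise linear functions [19], and the folding construction for squaring [20]. The upper bounds build on convexity, as in [21], and on ordering twin neurons, as in [5].

## 2 Background

### 2.1 Feed-Forward Neural Networks

Write $[y]_+=\max(0,y)$. A network $f$ has rational weights and biases, an input $x\in[0,1]^m$, and $d$ hidden layers. Each hidden neuron applies either ReLU or the identity to an affine function of the previous layer. Layer $j$ has $N_j$ ReLUs, and $N=\sum_jN_j$. Identity neurons model ReLUs that are always active and need no case split. A *phase* of a ReLU is one of its two linear cases.

The logits $z_1,\dots,z_n$ are affine in the last hidden layer. The *class* is the least index of a largest logit, and the *confidence* is $\operatorname{conf}(f(x))=\max_i e^{z_i}/\sum_je^{z_j}$.

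### 2.2 Robustness and Fairness

Fix rationals $\kappa\in(\frac12,1)$ and $\epsilon\in[0,1)$.

**Definition 1 (Confidence-based 2-safety [1]).** A network $f$ is *2-safe for $\kappa$* if, for all $x,x'$,
$$\operatorname{cond}(x,x')\wedge\operatorname{conf}(f(x))>\kappa\implies\operatorname{class}(f(x))=\operatorname{class}(f(x')).$$
For *robustness*, $\operatorname{cond}$ is $\|x-x'\|_\infty\le\epsilon$. For *fairness*, the input has an additional sensitive bit $\sigma$, and $\operatorname{cond}$ requires $\sigma\ne\sigma'$ and distance at most $\epsilon$ in the other coordinates.

Put $\tau=\ln\frac{\kappa}{1-\kappa}>0$. If class $i$ has confidence above $\kappa$, then $z_i-z_j>\tau$ for all $j\ne i$. For two classes the converse holds too. As in [1], we allow a slack in the confidence to account for the softmax.

**Definition 2 (Verification problem).** The input is $f$ and a slack $\delta>0$, with $1/\delta$ an integer written in unary. The answer must be *safe* if $f$ is 2-safe for $\kappa$, and *unsafe* if $f$ is not 2-safe for $\kappa+\delta$. We write $\operatorname{base}(d,n)$ for the infimum of all $c$ such that the problem for $d$ hidden layers and $n$ classes can be solved in time $c^N$ times a polynomial in the input length.

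### 2.3 Fine-Grained Complexity

SETH [14] states that for every $c<2$ there is a $k$ such that $k$-SAT on $V$ variables cannot be solved in time $O(c^V)$.

The sparsification lemma [15] states that for all $k$ and $\eta>0$ there is a $C$ with the following property. In time $2^{\eta V}\mathrm{poly}(V)$, any $k$-CNF formula can be written as a disjunction of at most $2^{\eta V}$ $k$-CNF formulas on the same variables, each with at most $CV$ clauses. Together, the two statements give:

**Fact 1.** Assume SETH and let $\theta>0$. Suppose that for all fixed $k$ and $C$, satisfiability of $k$-CNF formulas with at most $CV$ clauses reduces in polynomial time to verifying a network with $d$ hidden layers, $n$ classes and $N\le\theta V+o(V)$. Then $\operatorname{base}(d,n)\ge2^{1/\theta}$.

## 3 The Cost of Confidence-Based Global Verification

### 3.1 Saving Case Splits in the Product Network

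A ReLU and its twin have four phase pairs, but not all of them are always needed. In a binary classifier, a counterexample makes the margin large in one copy and small in the other. A ReLU of the last hidden layer therefore occurs convexly in one of the copies and needs no split there. At tolerance zero, the order of two twin pre-activations is often known, which excludes one phase pair.

**Theorem 1 (Upper bounds).** Up to polynomial factors, the verification problem can be solved in time

- (a) $4^N$ in general;
- (b) $4^{N-N_d}\,2^{N_d}$ for two classes;
- (c) $3^{N_1}4^{N-N_1}$, and also $4^N(15/16)^{N/21^d}$, for fairness with $\epsilon=0$.

*Proof.* See Appendix A.1.

### 3.2 Encoding Formulas in the Input Box

Fix $k$ and $C$. Let $F$ be a $k$-CNF formula with $V$ variables and at most $CV$ clauses. We add dummy variables whenever divisibility requires it.

Put $\ell=\lceil\log_2V\rceil$. Divide the clauses into $G=o(V)$ *groups* of exactly $\ell$ clauses, repeating a clause if necessary. An assignment *violates* a group if it falsifies one of its clauses. Let $\operatorname{viol}(F)$ be the least number of groups violated by an assignment.

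**Selecting an assignment.** Let $s$ range over the digit strings $\{0,\dots,q-1\}^h$, and give each group $g$ a *scope* $S_g\subseteq\{1,\dots,h\}$. Introduce an input $u_{g,\pi}$ for each $\pi\in\{0,\dots,q-1\}^{S_g}$. Let $\chi(s)$ be the 0/1 vector with $\chi(s)_{g,\pi}=1$ exactly when $\pi=s|_{S_g}$.

A function $a$ of $s|_{S_g}$ extends to the linear form $a(u)=\sum_\pi a(\pi)u_{g,\pi}$, which takes the intended value at $\chi(s)$.

Let $\nu_i$ be the number of scopes containing $i$. Define
$$y_i(u)=\frac1{\nu_i}\sum_{g:\,i\in S_g}\sum_\pi\pi_i\,u_{g,\pi},\qquad \lambda(u)=\sum_{g,\pi}(1-2\|\pi\|_2^2)\,u_{g,\pi}-G,$$
with $y_i=0$ if $\nu_i=0$. Put $\varphi_q(y)=\max_{j\in\{0,\dots,q-1\}}(2jy-j^2)$ and
$$E(u)=\lambda(u)+2\sum_{i=1}^h\nu_i\,\varphi_q(y_i(u))-2hq^2\sum_g\Big[\sum_\pi u_{g,\pi}-1\Big]_+.\tag{1}$$

**Lemma 1 (Selector).** We have $E(\chi(s))=0$ for every $s$. For every $u$ with entries in $[0,1]$, we have $E(u)\le-\min_s\|u-\chi(s)\|_1$.

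*Proof.* See Appendix A.2.

**Checking the formula.** For constants $q,B,B'$ with $q^{B'}\ge2^B$, represent each block of $B$ variables by $B'$ digits through a fixed surjection. Let $S_g$ consist of the digits that represent variables of group $g$. Then $|S_g|=O(\log V)$, so there are polynomially many inputs. Put
$$\Psi(u)=1+E(u)-\sum_{(g,\pi):\ \pi\text{ violates }g}u_{g,\pi}.$$
The last sum is 1-Lipschitz in $\|\cdot\|_1$, and at $\chi(s)$ it counts the violated groups. Hence Lemma 1 gives
$$\max_u\Psi(u)=1-\operatorname{viol}(F).\tag{2}$$

### 3.3 Running Two Computations on the Same Neurons

We now distribute the work over two executions. For $\epsilon>0$, call a pair of inputs *admissible* if they are $\epsilon$-close. For $\epsilon=0$, call it admissible if $\sigma=0$, $\sigma'=1$ and all other coordinates agree.

**Definition 3 (Pair objective).** A *pair objective* for $F$ consists of hidden layers and two affine functions $P,Q$ of the last of them, such that
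$$\max_{(x,x')\text{ admissible}}P(x)+Q(x')=1-\operatorname{viol}(F).$$
It must be computable in polynomial time, together with an integer $U=\mathrm{poly}(V)$ that bounds $|P|$ and $|Q|$ on the whole domain.

**Positive tolerance.** Let $0<\epsilon<1$. Split the variables into halves $s,s'\in\{0,1\}^{V/2}$, and number the clauses of each group from $0$ to $\ell-1$. Let $a_g(s)$ be the sum of $3^i$ over the clauses $i$ of group $g$ in which $s$ satisfies no literal. Define $b_g(s')$ likewise. Both numbers lie between $0$ and $M=(3^\ell-1)/2$.

Let $R(j)=1$ if the ternary expansion of $j$ contains the digit 2, and $R(j)=0$ otherwise. Group $g$ is violated exactly when $R(a_g+b_g)=1$. Put
$$\psi_1(j)=j^2+R(j),\qquad\psi_2(j)=j^2.$$
Expanding the squares gives
$$R(a+b)=\psi_1(a+b)+\psi_2(a+M-b)-\underbrace{(2a^2+2aM)}_{\alpha}-\underbrace{(b^2+(M-b)^2)}_{\beta}.\tag{3}$$

The terms $\alpha$ and $\beta$ each depend on one half only. The other two terms are convex, because $j^2$ has second difference 2 and $R$ has second differences at least $-2$. More precisely, for $\psi\in\{\psi_1,\psi_2\}$ we have $\psi(0)=0$, and the increments $e_j=\psi(j)-\psi(j-1)$ satisfy
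$$0\le e_1\le\dots\le e_{2M}\le4M.$$

Two ReLUs suffice to evaluate such a function across the copies. With $\mu=M/(1-\epsilon)$, define
$$\operatorname{Recv}_\psi(a;p,r)=\sum_{j=1}^{2M}e_jr_j+4M\Big[a+\mu p-\sum_{j=1}^{2M}r_j\Big]_+,$$
$$\operatorname{Send}(b;p')=4M\,[\,b-\mu(p'-\epsilon)\,]_+.$$

**Lemma 2 (Channel).** Let $a,b\in\{0,\dots,M\}$. The minimum of $\operatorname{Recv}_\psi(a;p,r)+\operatorname{Send}(b;p')$ over $r\in[0,1]^{2M}$ and $p,p'\in[0,1]$ with $|p-p'|\le\epsilon$ is $\psi(a+b)$.

**Lemma 3.** For $0<\epsilon<1$, the formula $F$ has a pair objective with one hidden layer, consisting of $V/2+6G$ ReLUs and two identity neurons.

*Proof.* See Appendix A.3 for both lemmas.

**Zero tolerance.** Here the executions share all inputs except $\sigma$. We use $\sigma$ to divide the evaluation of $\Psi$ between them.

**Lemma 4.** For $\epsilon=0$ and every fixed $B\ge1$, the formula $F$ has a pair objective with

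- (a) one hidden layer and $\frac{\lceil B/\log_23\rceil}{B}V+o(V)$ ReLUs;
- (b) $B+1$ hidden layers and $\frac{B+2}{2B}V+o(V)$ ReLUs.

*Proof.* See Appendix A.4.

### 3.4 Optimality

It remains to turn a pair objective into logits. The difficulty is that Definition 1 ranges over all classes and all related pairs, so unintended counterexamples must be excluded.

**Lemma 5 (Confidence head).** From a pair objective with $d$ hidden layers, one can compute in polynomial time a slack $\delta\ge1/\mathrm{poly}(V)$ and

- (a) a network with three classes and $d$ hidden layers;
- (b) a network with two classes and $d+1$ hidden layers.

Each network has $O(1)$ additional ReLUs and $O(d)$ additional identity neurons. It is 2-safe for $\kappa$ if $F$ is unsatisfiable, and it is not 2-safe for $\kappa+\delta$ if $F$ is satisfiable.

*Proof.* See Appendix A.5.

**Theorem 2 (Positive tolerance).** Assume SETH and let $0<\epsilon<1$. For both robustness and fairness, $\operatorname{base}(1,2)=2$, and $\operatorname{base}(d,n)=4$ for all other $d\ge1$ and $n\ge2$.

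**Theorem 3 (Zero tolerance).** Assume SETH. For fairness with $\epsilon=0$:

- $\operatorname{base}(1,2)=2$, and $\operatorname{base}(1,n)=3$ for $n\ge3$;
- $4^{1-2/d}\le\operatorname{base}(d,n)<4$ for $d\ge2$ and $n\ge2$.

In particular, the optimal base for unrestricted depth is 4.

*Proof.* See Appendix A.6 for both theorems.

In Theorem 2, and in Theorem 3 for $d=1$, the hard networks have only constantly many identity neurons. These can be replaced by always-active ReLUs. Those results therefore also hold for plain ReLU networks, with $N$ counting every hidden neuron.

## 4 Discussion

**Consequences for verifiers.** Assume SETH, fix $\eta>0$, and consider any case of Theorem 2 with base 4.

First, the product network cannot be compressed. No polynomial-time translation can reduce the problem to linear constraints with $(2-\eta)N$ two-way case splits, since enumerating the cases would beat $4^N$.

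Second, reasoning about single executions does not suffice. A linear query about one execution of $f$ can be answered with $2^N$ linear programs. Hence no verifier can manage with $2^{(1-\eta)N}$ such queries of polynomial size and $(4-\eta)^N$ further steps.

Third, a coarse treatment of confidence does not help in general. For $d\ge2$, the proof of Lemma 5 produces counterexamples whose confidence is arbitrarily close to 1. The base is thus 4 even for distinguishing networks that are 2-safe for $0.51$ from networks that are not 2-safe for $0.99$. This also applies to the search for the least safe confidence in [1].

On the positive side, Theorem 1(b) removes one case split for each ReLU in the last hidden layer of any binary classifier. Three of the four benchmarks in [1] are binary.

**Threats to validity.** The lower bounds are conditional and concern the worst case, so they are compatible with speed-ups on trained networks. Our hard networks have more inputs than neurons, and the results do not cover a fixed input dimension. We also do not model non-sensitive categorical features, which bring case splits of their own.

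## 5 Conclusion

For $0<\epsilon<1$, self-composition attains the optimal exponential base under SETH, except for binary classifiers with one hidden layer. For those, the second copy adds nothing to the base. For fairness with tolerance zero, self-composition can be beaten at every fixed depth, but the saving vanishes as the depth grows.

We have not determined the exact base at tolerance zero for fixed $d\ge2$. The corresponding question for a fixed input dimension also remains open.

## References

1. A. Athavale, E. Bartocci, M. Christakis, M. Maffei, D. Nickovic, and G. Weissenbacher, "Verifying global two-safety properties in neural networks with confidence," CAV, 2024.
2. G. Barthe, P. R. D'Argenio, and T. Rezk, "Secure information flow by self-composition," *Math. Struct. Comput. Sci.*, vol. 21, 2011.
3. G. Katz et al., "The Marabou framework for verification and analysis of deep neural networks," CAV, 2019.
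4. B. Paulsen, J. Wang, and C. Wang, "ReluDiff: Differential verification of deep neural networks," ICSE, 2020.
5. A. Kabaha and D. Drachsler-Cohen, "Verification of neural networks' global robustness," OOPSLA, 2024.
6. A. Athavale, S. Teuber, M. Maffei, E. Bartocci, D. Nickovic, and G. Weissenbacher, "Differential zonotopes for verifying global robustness of DNNs," arXiv:2606.21282, 2026.
7. K. Fukuda, Z. Zhang, G. Zhang, and J. Zhao, "Branch and bound for relational verification of neural networks," arXiv:2608.13118, 2026.
8. G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer, "Reluplex: An efficient SMT solver for verifying deep neural networks," CAV, 2017.
9. M. Sälzer and M. Lange, "Reachability is NP-complete even for the simplest neural networks," RP, 2021.
10. S. Teuber, P. Kern, M. Janzen, and B. Beckert, "Revisiting differential verification: Equivalence verification with confidence," arXiv:2410.20207, 2024.
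11. A. Wurm, "Security properties of neural networks as decision problems," arXiv:2609.39768, 2026.
12. V. Froese, M. Grillo, and M. Skutella, "Complexity of injectivity and verification of ReLU neural networks," COLT, 2025.
13. V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, "Parameterized hardness of zonotope containment and neural network verification," arXiv preprint, 2025.
14. R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.
15. R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *J. Comput. Syst. Sci.*, vol. 63, 2001.
16. R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, vol. 348, 2005.
17. R. Williams, "On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity," SODA, 2018.
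18. P. L. Hammer and A. A. Rubin, "Some remarks on quadratic programming with 0-1 variables," *Rev. Française Informat. Recherche Opérationnelle*, vol. 4, 1970.
19. H. M. Markowitz and A. S. Manne, "On the solution of discrete programming problems," *Econometrica*, vol. 25, 1957.
20. D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.
21. B. Amos, L. Xu, and J. Z. Kolter, "Input convex neural networks," ICML, 2017.

## A Appendix

### A.1 Proof of Theorem 1

If $\kappa+\delta\ge1$, answer *safe*. Otherwise, enumerate the class $i$ of $x$, a class $j$ that beats $i$ at $x'$, and, for fairness, the bit $\sigma$. Here "beats" means $z_j(x')>z_i(x')$, with equality allowed if $j<i$. We answer *unsafe* if one of the systems below is feasible. Feasibility of strict and weak linear inequalities is decidable in polynomial time.

**(a)** Let $\hat e$ be the maximum of $0$ and polynomially many rationally rounded tangents of $\exp$, chosen so that $\exp-\delta/n\le\hat e\le\exp$ on $(-\infty,0]$. Require $z_l(x)\le z_i(x)$ for all $l$, and
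$$\sum_{l\ne i}\hat e\big(z_l(x)-z_i(x)\big)\le\frac1{\kappa+\delta}-1.$$
This holds whenever class $i$ has confidence above $\kappa+\delta$. It implies that class $i$ has confidence above $\kappa$, since $\frac1\kappa-\frac1{\kappa+\delta}\ge\delta$.

As $\hat e$ is convex, the condition can be written with linear constraints and auxiliary variables. Each of the $4^N$ choices of phases now gives one linear system.

**(b)** Let $D=z_i-z_j$. Choose a rational $\tau^*$ between $\tau$ and $\ln\frac{\kappa+\delta}{1-\kappa-\delta}$. It suffices to search for related inputs with $D(x)>\tau^*$ and $D(x')<0$, where the second inequality is weak if $j<i$.

Fix the phases of the first $d-1$ layers in both copies. Then $D=D_0+\sum_{l=1}^{N_d}c_l[v_l]_+$, where $D_0$ and the $v_l$ are affine in the variables of the copy.

For $s\in\{0,1\}^{N_d}$, obtain $D_s^-$ from $D$ by replacing $[v_l]_+$ with $s_lv_l$ whenever $c_l>0$. Obtain $D_s^+$ by making this replacement whenever $c_l<0$. Then $D_s^-$ is concave, $D_s^+$ is convex, and
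$$D=\max_sD_s^-=\min_sD_s^+.$$
The two functions read disjoint parts of $s$. So the required inequalities hold exactly when, for a single $s$, we have $D_s^-(x)>\tau^*$ and $D_s^+(x')<0$ (respectively $\le0$).

In these two constraints, each remaining ReLU can be replaced by a variable bounded below by $0$ and by its pre-activation. This gives $2^{N_d}$ linear systems for each choice of the earlier phases.

**(c)** If twin pre-activations are known to satisfy $v\ge v'$, the pair (inactive, active) can be omitted. The case $v\le v'$ is symmetric. In the first layer, $v-v'$ is constant once $\sigma$ is fixed. This proves the first bound.

For the second bound, put $N_{<j}=N_1+\dots+N_{j-1}$. Let $j$ be the last layer with $N_j\ge20N_{<j}$. It exists because layer 1 qualifies. Each later layer multiplies the running total of ReLUs by at most 21, so $N\le21^dN_j$.

Substitute away the identity neurons. Since the two inputs differ by a constant vector, the $N_j$ differences $v-v'$ in layer $j$ are fixed affine functions of the $N_{<j}$ differences between earlier twin ReLU outputs. The nonconstant ones define a hyperplane arrangement whose number of full-dimensional cells is at most
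$$\sum_{l\le N_j/20}\binom{N_j}{l}\le(20e)^{N_j/20}\le(5/4)^{N_j}.$$
The cells can be listed with polynomial overhead by inserting the hyperplanes one at a time. Their closures cover the space, and each closure fixes a weak sign for every difference.

Thus at most $(15/4)^{N_j}$ choices of phases are needed in layer $j$. Using all four pairs elsewhere gives $4^N(15/16)^{N_j}$ choices in total. ∎

### A.2 Proof of Lemma 1

Put
$$T(u,s)=\sum_{g,\pi}u_{g,\pi}\big(1-2\|\pi-s|_{S_g}\|_2^2\big)-G.$$
The coefficient of $u_{g,\pi}$ is $1$ at the $G$ positions where $\chi(s)$ is 1, and at most $-1$ elsewhere. Hence $T(u,s)\le-\|u-\chi(s)\|_1$ and $T(\chi(s),s)=0$.

Expanding the squares and using $\sum_g\|s|_{S_g}\|_2^2=\sum_i\nu_is_i^2$ gives
$$T(u,s)=\lambda(u)+2\sum_i\nu_i\big(2s_iy_i(u)-s_i^2\big)+2\sum_g\Big(1-\sum_\pi u_{g,\pi}\Big)\|s|_{S_g}\|_2^2.$$
The last term is at least the last term of (1), taken with its sign. The maximum over $s$ of the middle term is the middle term of (1). Therefore $E(u)\le\max_sT(u,s)$, which proves the inequality.

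At $u=\chi(s)$ both last terms vanish, so $E(u)=\max_{\bar s}T(u,\bar s)=0$. ∎

### A.3 Proofs of Lemmas 2 and 3

**Lemma 2.** Let $t=a+b$. Take $p=b/\mu\le1-\epsilon$ and $p'=p+\epsilon$. Set $r_j=1$ for $j\le t$ and $r_j=0$ otherwise. This attains the value $\psi(t)$.

Conversely, $[\cdot]_+$ is subadditive and $p-p'+\epsilon\ge0$. So every feasible value is at least
$$\sum_je_jr_j+4M\Big[t-\sum_jr_j\Big]_+.$$
For $t=0$ this is nonnegative, as required. For $t\ge1$, since $0\le e_t\le4M$, it is at least
$$te_t+\sum_j(e_j-e_t)r_j\ \ge\ te_t+\sum_{j\le t}(e_j-e_t)=\psi(t).\qquad∎$$

**Lemma 3.** Apply Lemma 1 with $q=2$ to each half of the variables. The scope of a group consists of its variables in that half. Denote the objects for the first half by $u,\chi,y_i,E$, and those for the second by $w,\tilde\chi,\tilde y_i,\tilde E$.

Extend $a_g,\alpha_g$ to linear forms in $u$, and $b_g,\beta_g$ to linear forms in $w$, as in Section 3.2. Here $\alpha_g$ and $\beta_g$ are the terms of (3) for group $g$.

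*Construction.* The input is $x=(\epsilon u,\epsilon w,p,r)$, with two channels $(p_{g1},r_{g1})$ and $(p_{g2},r_{g2})$ per group. Thus $u$ and $w$ have entries in $[0,1/\epsilon]$, and each entry may differ by at most 1 between the executions. Put
$$P_0=1+\sum_g\Big(\alpha_g(u)-\operatorname{Recv}_{\psi_1}(a_g(u);p_{g1},r_{g1})-\operatorname{Recv}_{\psi_2}(a_g(u);p_{g2},r_{g2})\Big),$$
$$Q_0=\sum_g\Big(\beta_g(w)-\operatorname{Send}(b_g(w);p_{g1})-\operatorname{Send}(M-b_g(w);p_{g2})\Big).$$

Note that $\varphi_2(y)=[2y-1]_+$. In both $E$ and $\tilde E$, replace the $i$-th occurrence of $\varphi_2$ by the *shared* neuron
$$[\,2y_i(u)+2\tilde y_i(w)-1\,]_+.$$
Call the results $E^*$ and $\tilde E^*$. The forms $y_i$ and $\tilde y_i$ vanish at 0, so $E^*(u,0)=E(u)$ and $\tilde E^*(0,w)=\tilde E(w)$.

Let $L$ be a Lipschitz constant of $P_0$ and $Q_0$ in $(u,w)$ with respect to $\|\cdot\|_1$. Put $P_1=P_0+LE^*$ and $Q_1=Q_0+L\tilde E^*$. Let $L'$ be such a constant for $P_1$ and $Q_1$. Finally, put
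$$P=P_1-2L'\|w\|_1,\qquad Q=Q_1-2L'\|u\|_1.$$
Both norms are linear on the domain.

There are $V/2$ shared ReLUs, $2G$ further ReLUs from (1), and $4G$ channel ReLUs. The affine parts of $P$ and $Q$ take one identity neuron each. The number of inputs and all coefficients are polynomially bounded. Summing absolute values of coefficients therefore gives polynomially bounded choices of $L$, $L'$ and $U$.

*Correctness.* Take an admissible pair $(x,x')$. We modify it in two steps, keeping it admissible and never decreasing $P(x)+Q(x')$.

1. Replace $(u,w)$ by $(\min(u,1),0)$ and $(u',w')$ by $(0,\min(w',1))$, with minima taken entrywise. Admissibility gives $[u-1]_+\le u'$ and $[w'-1]_+\le w$. So each point moves by at most $\|w\|_1+\|u'\|_1$. Hence $P_1(x)+Q_1(x')$ falls by at most $2L'(\|w\|_1+\|u'\|_1)$, which is exactly the penalty that disappears.

2. Replace $u$ by a nearest $\chi(s)$ and $w'$ by a nearest $\tilde\chi(s')$. By Lemma 1, the gains in $LE(u)$ and $L\tilde E(w')$ cover the losses in $P_0$ and $Q_0$.

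It therefore suffices to consider $(u,w)=(\chi(s),0)$ and $(u',w')=(0,\tilde\chi(s'))$. These values are within tolerance for all $s,s'$, and for them $P(x)+Q(x')=P_0(x)+Q_0(x')$.

The function $Q$ ignores $r'$, so we may take $r'=r$. The channels use disjoint inputs and can be optimized separately. By Lemma 2 and (3), the optimum for given $s,s'$ is
$$1-\sum_gR\big(a_g(s)+b_g(s')\big).$$
Its maximum over $s,s'$ is $1-\operatorname{viol}(F)$. ∎

### A.4 Proof of Lemma 4

Write $\Psi=\Psi_0+2\sum_i\nu_i\varphi_q(y_i)$. The function $\Psi_0$ needs $G$ ReLUs and one identity neuron. By (2), it suffices to achieve $P(0,u)+Q(1,u)=\Psi(u)$, where the first argument is $\sigma$. In both constructions the depth is constant and all sizes and coefficients are polynomially bounded.

**(a)** Take $q=3$ and $B'=\lceil B/\log_23\rceil$, so that $h=B'V/B$. We have $\varphi_3(y)=[2y-1]_++[2y-3]_+$. Put
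$$P=2\sum_i\nu_i\,[\,2y_i(u)-1-2\sigma\,]_+,\qquad Q=P+\Psi_0.$$
This uses $h+G$ ReLUs.

**(b)** Take $q=2^B$ and $B'=1$, so that $h=V/B$, which we may assume is even. We have
$$\varphi_q(y)=y^2-\operatorname{dist}(y,\{0,\dots,q-1\})^2.$$
For even $q$ this implies
$$\varphi_q(y)=(q-1)[2y-q+1]_++\varphi_{q/2}\big(y-[2y-q+1]_+\big).$$
Indeed, if $y\le(q-1)/2$, then a nearest digit lies below $q/2$. Otherwise the new argument is the reflection $q-1-y$. It has the same distance to the digits, and $y^2-(q-1-y)^2=(q-1)(2y-q+1)$.

Since $\varphi_1=0$, the function $\varphi_q$ is computed by $B$ layers with one ReLU each. Identity neurons carry the argument and the partial sum.

Choose $Y$ with $0\le y_i\le Y$ on the domain for all $i$. For $i\le h/2$, the first layer computes
$$o_i=[\,y_i-Y\sigma\,]_++[\,y_{i+h/2}-Y(1-\sigma)\,]_+.$$
This equals $y_i$ if $\sigma=0$ and $y_{i+h/2}$ if $\sigma=1$. Put
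$$P=2\sum_{i\le h/2}\nu_i\,\varphi_q(o_i),\qquad Q=\Psi_0+2\sum_{i\le h/2}\nu_{i+h/2}\,\varphi_q(o_i).$$
This uses $(B+2)h/2+G$ ReLUs in $B+1$ layers. ∎

### A.5 Proof of Lemma 5

Let $\rho=\min(\epsilon,1-\epsilon)/8$ if $\epsilon>0$, and $\rho=1/8$ if $\epsilon=0$. Put $\gamma=\rho/U$ and $t_0=(1-\epsilon)/2$. Fix a rational constant $c\in(0,\tau/4]$ and compute a rational $\hat\tau\in[\tau-c\gamma/4,\tau]$. Then $2c<\hat\tau$.

Add an input $t\in[0,1]$ and define
$$\xi=t-t_0-\epsilon+\gamma P,\qquad\zeta=t-t_0-\gamma Q.$$
Both lie in $[-2,2]$. From now on, $x$ includes $t$. We use two facts.

**(i)** If $F$ is unsatisfiable, then no admissible pair has $\xi(x)>0\ge\zeta(x')$. This holds because
$$\xi(x)-\zeta(x')=(t-t'-\epsilon)+\gamma\big(P(x)+Q(x')\big)\le0.$$

**(ii)** If $F$ is satisfiable, take an optimal pair and set $t'=t_0+\gamma Q(x')-\gamma/2$ and $t=t'+\epsilon$. Then $|t'-t_0|\le3\rho/2$, so $t,t'\in[0,1]$. The resulting pair is admissible, with $\xi(x)=\gamma/2$ and $\zeta(x')=-\gamma/2$.

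Let $K$ be a sufficiently large constant multiple of $U$.

**Three classes.** Let $\omega=[t-\frac12]_+$ if $\epsilon>0$, and $\omega=1-\sigma$ if $\epsilon=0$. Put
$$z_1=0,\qquad z_2=-c\zeta-K\omega,\qquad z_3=-\hat\tau-c\xi.$$
Since $z_3<0$, class 3 is never predicted. Since $z_2\le2c<\tau$, class 2 never has confidence above $\kappa$. A counterexample therefore has class 1 at $x$ and class 2 at $x'$.

Now $z_3(x)<-\tau$ gives $\xi(x)>0$, and $z_2(x')\ge0$ gives $\zeta(x')\le0$. If $\epsilon=0$, then $z_2(x)<-\tau$ also forces $\sigma=0$. So the pair is admissible, and $F$ is satisfiable by (i).

Conversely, the pair in (ii) has $\omega(x')=0$ and $\omega(x)\ge\rho$. Hence $x'$ has class 2, while
$$z_2(x)\le2c-K\rho,\qquad z_3(x)\le-\tau-c\gamma/4.$$
Thus $x$ has class 1, and
$$\frac1{\operatorname{conf}(f(x))}\le\frac1\kappa-e^{-\tau}\big(1-e^{-c\gamma/4}\big)+e^{2c-K\rho}.$$
By the choice of $K$, the confidence is at least $\kappa+\Omega(1/U)$.

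**Two classes.** Put $z_1=0$ and $z_2=-D$, where $D$ is computed by one more hidden layer.

For $\epsilon>0$, let
$$D=-c[-\zeta]_++\frac{2\hat\tau}{\epsilon}\big([\zeta]_+-[\zeta-\epsilon/2]_+\big)+K[\xi]_+.$$
At every input, $\zeta-\xi\ge\epsilon-2\rho>\epsilon/2$. Hence $D=c\zeta$ if $\zeta\le0$, and $D=\hat\tau+K\xi$ if $\xi>0$. In all other cases $0<D\le\hat\tau$.

For $\epsilon=0$, let
$$D=\hat\tau(1-\sigma)+c\big([\xi+2-4\sigma]_++[\zeta-2+4\sigma]_+-2\big).$$
This equals $\hat\tau+c\xi$ if $\sigma=0$, and $c\zeta$ if $\sigma=1$.

In both cases $D>-\tau$ everywhere, so a counterexample has $D(x)>\tau$ and $D(x')<0$. By the descriptions of $D$ above, such a pair is admissible and has $\xi(x)>0\ge\zeta(x')$. So $F$ is satisfiable by (i).

Conversely, the pair in (ii) has $D(x')<0$ and $D(x)\ge\tau+c\gamma/4$. The confidence at $x$ is again at least $\kappa+\Omega(1/U)$, so a slack $\delta=\Theta(1/U)$ works for all the networks. For $\epsilon>0$ we even have $D(x)\ge K\gamma/2$, and increasing $K$ pushes the confidence above any fixed $\kappa'<1$. ∎

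### A.6 Proofs of Theorems 2 and 3

All upper bounds follow from Theorem 1. For the lower bounds, three observations reduce the number of cases.

- Hidden layers can be added by carrying the logits through identity neurons.
- Classes can be added with a constant logit $-K$. They are never predicted, since $z_1=0$. They only lower the confidence, and for large $K=O(U)$ they preserve the gap $\Omega(1/U)$.
- A network that ignores $\sigma$ is fair exactly when it is robust. For $\epsilon>0$ it therefore suffices to treat robustness.

**Base 4 for $\epsilon>0$.** Lemmas 3 and 5 give reductions with $N=V/2+o(V)$ for $(d,n)=(1,3)$ and for $(d,n)=(2,2)$. Fact 1 with $\theta=1/2$ gives the bound.

**Base 3 for $\epsilon=0$.** Lemmas 4(a) and 5(a), with Fact 1, give $\operatorname{base}(1,3)\ge2^{B/\lceil B/\log_23\rceil}$ for every $B$. The right-hand side tends to 3.

**Depth $d$ for $\epsilon=0$.** For $d\ge3$, apply Lemmas 4(b) and 5(b) with $B=d-2$. Fact 1 gives $\operatorname{base}(d,2)\ge2^{2B/(B+2)}=4^{1-2/d}$. The case $d=2$ follows from the next bound by adding a layer.

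**Base 2.** Use $\Psi$ with $q=2$ and $B=B'=1$. It has one hidden layer with $V+G$ ReLUs. Let $U=\mathrm{poly}(V)$ bound $|\Psi|$, put $\gamma=1/(8U)$, and choose $c$ and $\hat\tau$ as in A.5.

If $\epsilon>0$, add an input $t$ and let $\omega=[1-t/\epsilon]_+$. If $\epsilon=0$, let $\omega=1-\sigma$. Put $z_1=0$ and $z_2=-D$, where
$$D=c\gamma\Psi(u)-\tfrac12\hat\tau+\tfrac32\hat\tau\,\omega.$$
Since $|c\gamma\Psi|<\hat\tau/2$, we have $D>-\tau$ everywhere. Also, $D>\tau$ requires $\Psi(u)>0$. By (2), if $F$ is unsatisfiable then no input has confidence above $\kappa$, and the network is 2-safe.

If $F$ is satisfiable, take $u$ with $\Psi(u)=1$. There are two related inputs with this $u$, one with $\omega=1$ and one with $\omega=0$. The first has $D\ge\tau+3c\gamma/4$ and the second has $D<0$. They form a counterexample with confidence at least $\kappa+\Omega(1/U)$. Fact 1 with $\theta=1$ gives $\operatorname{base}(1,2)\ge2$. ∎
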